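# HARDNESS OF ORDERING THE PIVOTS IN THE NAKAYAMA–ANAZAWA SHORTEST PATH ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract** The shortest path algorithms of Nakayama and Anazawa eliminate the negative edges of a conservative network by running Dijkstra's method once per pivot vertex. If the negative edges meet $n_0$ vertices and form an undirected forest, then $n_0/2$ iterations suffice. Whether a better order of the pivots accelerates the algorithms was left open. We show that the worst case of the best order is exactly the matching number of the negative edges. Our main result turns a graph and an integer $k$ into a network whose negative edges form a forest and whose lengths are integers between $-5$ and $7$. If the graph has a $k$-clique, some order needs at most $2k+7$ iterations. Otherwise every order needs at least $n_0/2$. Hence, unless P = NP, no polynomial-time rule beats $n_0/2$ by even one iteration on all networks for which $n_0^{\varepsilon}$ suffice. Under the Exponential Time Hypothesis, $n_0^{\varepsilon}$ can be replaced by a constant depending on the rule. When the negative edges form a matching, one iteration can be saved in polynomial time whenever that is possible, and saving two is NP-hard.

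**Keywords:** Combinatorial optimization, shortest path, Dijkstra's method, pivot rule, inapproximability

## 1. Introduction

This paper examines how much the Dijkstra-based algorithms of A. Nakayama and T. Anazawa [17] can gain from the order of their pivots. We first review earlier work, then state the results, and finally fix the notation.

Several methods find shortest paths in the presence of few negative edges by repeating Dijkstra's method. Examples are those of S. Fujishige [11], Y. Dinitz and R. Itzhak [8], and D. Cantone and S. Faro [4]. For general networks, near-linear time has been reached for integer lengths ([2]). For real lengths, J.T. Fineman [10] first improved on the Bellman–Ford bound, and I.M. Hair et al. [12] recently gave a randomized $m^{1+o(1)}$-time algorithm. The lower bounds below therefore concern a method, and not the shortest path problem itself.

Each iteration in [17] selects a vertex, the *pivot*, and updates a potential so that all edges at the pivot have nonnegative reduced length. Other negative edges may become nonnegative at the same time, so the number of iterations depends on the order. It is at most the number $n_0$ of vertices incident to negative edges. For negative edges forming an undirected forest, an order with at most $n_0/2$ iterations is given in [17]. That paper closes by proposing further acceleration through the order. We obtain the following answers.

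1. For every graph of negative edges, the worst case of the best order equals the matching number of that graph, and so is at most $n_0/2$. Deterministic rules that read only signs, as those of [17] do, can be forced up to the vertex cover number (Theorem 2.1).
2. For forests, it is NP-hard to distinguish networks that need at most $n_0^{\varepsilon}$ iterations from networks that need exactly $n_0/2$. Under the Exponential Time Hypothesis (ETH), every polynomial-time rule spends at least $n_0/2$ iterations on an infinite family of networks that need only a bounded number (Theorem 3.1 and its corollaries).
3. For matchings, a polynomial-time rule saves one iteration whenever any order does, but saving two is NP-hard (Theorem 4.1).
4. A gap of $n_0^{\varepsilon}$ against $(1/16-\varepsilon)n_0$ remains NP-hard for a wider family of algorithms (Theorem 4.2).

We know of no earlier lower bound for this ordering problem. D. Eppstein [9] and S. Atalig et al. [1] proved lower bounds for orders of Bellman–Ford relaxations. These restrict what the algorithm may observe, because a good relaxation order can be read from a shortest path tree. Our hardness results allow a rule to inspect the whole network and to compute all its distances. They are closest in spirit to the hardness of short simplex pivot sequences ([3], [5], [7]). In particular, J. Cardinal and R. Steiner [5] obtained under ETH a gap of two steps against $\Omega(\log n/\log\log n)$ steps on perfect matching polytopes. For the different pivoting process studied here, the gap extends from a constant to the worst-case bound itself.

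Our notation follows [17]. A network $\mathcal N:=(G,l)$ consists of a simple digraph $G$, with $n$ vertices and $m$ edges, and a length function $l$. It is *conservative* if no cycle has negative length. Let $\Upsilon:=\{e: l(e)<0\}$, which we assume to be nonempty. The *negative graph* $H$ consists of these edges and their ends, and $n_0:=|V(H)|$. The set of edges of $H$ at a vertex $y$ is $\delta_H(y)$. The matching number $\nu(H)$ and the vertex cover number $\tau(H)$ ignore directions. For a potential $\pi$ and an edge $e=(v,w)$, let $l_\pi(e):=l(e)+\pi(v)-\pi(w)$, and let $\Upsilon_\pi:=\{e:l_\pi(e)<0\}$. One run of Dijkstra's method takes $S(m,n)$ time. Rules are deterministic. For ETH, its strong form SETH, and the classes FPT and W[1], see [6].

Section 2 describes an iteration in terms of edge sets and settles the worst case. Section 3 contains the main construction. Section 4 treats matchings and the wider family of algorithms.

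## 2. Pivot Orders in the Worst Case

### 2.1. Depths

For $F\subseteq\Upsilon$, let $l_F$ be obtained from $l$ by giving length $0$ to the edges of $\Upsilon\setminus F$. A function $q:V(G)\to\mathbb R_{\ge0}$ is an *$F$-bound* if
$$q(w)\ge q(v)-l_F(e)\qquad(e=(v,w)\in E(G)).$$
Summing around a cycle shows that a network with an $\Upsilon$-bound is conservative.

**Definition 2.1.** Let $\mathcal N$ be conservative, and let $d_F$ denote distance with respect to $l_F$, with $d_F(v,v)=0$. The *depth* of a vertex $v$ and the *closure* of $F$ are
$$p_F(v):=-\min_{u\in V(G)}d_F(u,v),\qquad \mathrm{cl}(F):=\{e=(v,w)\in\Upsilon: p_F(w)\ge p_F(v)+|l(e)|\}.$$

Thus $-p_F$ is the potential of D.B. Johnson [15] for $l_F$.

**Proposition 2.1.**

- (i) $p_F$ is the least $F$-bound.
- (ii) $p_F(w)$ is the maximum of $0$ and the values $p_F(v)-l_F(e)$ over the edges $e=(v,w)$ entering $w$.
- (iii) If $F\subseteq F'$, then $p_F\le p_{F'}$.
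- (iv) $F\subseteq\mathrm{cl}(F)$ and $p_{\mathrm{cl}(F)}=p_F$. In particular, $\mathrm{cl}(\mathrm{cl}(F))=\mathrm{cl}(F)$.

*Proof.* Parts (i) and (ii) are the optimality conditions for shortest paths from a new source joined to all vertices by edges of length $0$. Part (iii) follows from $l_F\ge l_{F'}$. Part (i) gives $F\subseteq\mathrm{cl}(F)$. Since $p_F$ is a $\mathrm{cl}(F)$-bound, (i) and (iii) give the rest of (iv). $\square$

### 2.2. One iteration

We recall the update of [17, Section 2]. Initially $\pi=0$. Let $y$ be a pivot, that is, an end of an edge of $\Upsilon_\pi$. Let $\alpha$ and $\beta$ be the maxima of $|l_\pi(e)|$ over the edges of $\Upsilon_\pi$ entering and leaving $y$, respectively. The cases in which one of these sets is empty are not written out in [17]. Throughout, we take an empty maximum to be $0$.

Each edge $(v,w)\in\Upsilon_\pi$ not incident to $y$ receives length $\pi(v)-\pi(w)$, and every other edge receives its reduced length. A new source is joined to $y$ with length $\beta$. It is joined with length $\alpha+\beta$ to all other vertices, except the heads of the edges of $\Upsilon_\pi$ leaving $y$. The distances from the new source are added to $\pi$. The three algorithms of [17] all compute this update ([17, Lemma 2.1 and Theorem 3.1]). They iterate until $\Upsilon_\pi=\emptyset$ and then make one last Dijkstra run, which we do not count.

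**Lemma 2.1.** Suppose that $Z=\mathrm{cl}(Z)$ and that $\pi+p_Z$ is constant. Then $\Upsilon_\pi=\Upsilon\setminus Z$. If $\pi'$ results from the pivot $y$, and $F:=Z\cup\delta_H(y)$, then $\pi'+p_{\mathrm{cl}(F)}$ is constant.

*Proof.* The first claim follows from Proposition 2.1(i) and the definition of the closure. Hence each edge $e=(v,w)$ of $G$ receives length $l_F(e)+\pi(v)-\pi(w)$.

Join the new source to every vertex with length $\alpha+\beta$. No distance changes, since $y$ and the excepted heads were already within distance $\beta$. The edge of length $\beta$ is now redundant. This is clear if $\alpha=0$, and otherwise we can enter $y$ through an edge of reduced length $-\alpha$. Therefore
$$\pi'(v)=\alpha+\beta+\min_u\{\pi(u)+d_F(u,v)\}=\text{const}-\max_u\{p_Z(u)-d_F(u,v)\}.$$
As $0\le p_Z\le p_F$, the last maximum equals $p_F(v)$, which is $p_{\mathrm{cl}(F)}(v)$. $\square$

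Since $p_\emptyset=0$, the following definition describes the algorithms exactly.

**Definition 2.2.** An *order* is a sequence $y_1,\dots,y_N$ of vertices of $H$. It determines $Z_0:=\emptyset$ and
$$F_r:=Z_{r-1}\cup\delta_H(y_r),\qquad Z_r:=\mathrm{cl}(F_r)\qquad(r=1,\dots,N).$$
The edges of $Z_r$ are *settled* after step $r$, and those of $Z_r\setminus F_r$ are *freed* at step $r$. The order is *complete* if $Z_N=\Upsilon$. The least length of a complete order is $\mathrm{opt}(\mathcal N)$.

A pivot whose edges are all settled changes nothing and may be skipped.

**Lemma 2.2.**

- (i) If $e=(v,w)\in\mathrm{cl}(F)\setminus F$, then another edge $e'=(v',w)$ satisfies $p_F(v')-l_F(e')\ge p_F(v)+|l(e)|$.
- (ii) If a complete order frees at most $j$ edges of a matching $M$ in $H$, then its length is at least $|M|-j$.

*Proof.* Part (i) follows from Proposition 2.1(ii), because $p_F(w)>p_F(v)\ge0$ and $l_F(e)\ge 0$. For (ii), an edge that is never freed has a pivot as one of its ends. $\square$

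As an example, take disjoint edges $x,x',e_1,\dots,e_j$ of length $-1$. Add edges of length $0$ from the head of $x$ to the heads of all $e_i$, and from the head of $x'$ to their tails. Pivoting on $x$ and then on $x'$ is a complete order. If $x'$ comes first, nothing is ever freed, and $n_0/2$ pivots are needed. An early pivot can thus do permanent harm.

### 2.3. The exact worst case

A *sign rule* chooses each pivot from the knowledge of $G$ and of the sets $\Upsilon_\pi$ seen so far. The routines **FindPivot** and **FindPivot2** of [17] are sign rules when their arbitrary choices do not depend on the lengths.

**Theorem 2.1.** Let $H$ be an acyclic digraph without isolated vertices.

- (i) Every conservative network with negative graph $H$ has a complete order of length at most $\nu(H)$, computable in polynomial time.
- (ii) Some such network has $\mathrm{opt}=\nu(H)$.
- (iii) Every sign rule takes at least $\tau(H)$ iterations on some such network.

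*Proof.* (i) Take a shortest path tree from a new source joined to all vertices with length $0$. Its negative edges form a forest, so by König's theorem at most $\nu(H)$ vertices cover them. After pivoting on these vertices, $Z$ contains all negative edges of the tree. Hence $p_Z=p_\Upsilon$ and $Z=\mathrm{cl}(Z)=\Upsilon$.

(ii) Let $G:=H$. Number a maximum matching $e_1,\dots,e_\nu$ by the positions of the heads in a topological order. Set $l(e_i):=-2^in_0$, and give the other edges length $-1$. A path ending at the head of $e_i$ contains no $e_j$ with $j>i$. If $e_i\notin F$, this head therefore has depth at most $(n_0-1)+(2^i-2)n_0<2^in_0$. No $e_i$ is ever freed, and Lemma 2.2(ii) applies.

(iii) Let $G:=H$, and run the rule as if no edge were ever freed. Its pivots $y_1,\dots,y_N$ form a vertex cover. Give length $-n_0^{\,r}$ to the edges first covered by $y_r$. By induction, all depths at step $r$ are at most $(n_0-1)n_0^{\,r}<n_0^{\,r+1}$, so no edge is freed. The rule thus makes the same choices on this network. $\square$

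For a transitive tournament, $\nu(H)=\lfloor n_0/2\rfloor$ and $\tau(H)=n_0-1$. The rule in (i) solves a shortest path problem first, so it is no practical acceleration. The next section shows that even rules with this much power cannot exploit the networks on which very short orders exist.

## 3. Networks That Hide Their Short Orders

### 3.1. Main results

Let $\mathcal C$ be the class of conservative networks whose lengths are integers between $-5$ and $7$ and whose negative graph is an undirected forest.

**Theorem 3.1.** Given an undirected graph $K$ and an integer $k$ with $2\le k\le|V(K)|$, we can construct in $O(k^2|V(K)|^2)$ time a network $\mathcal N'\in\mathcal C$ with $n_0=4k|V(K)|+14$ and $n=n_0+1$ such that:

- (i) if $K$ has a clique of size $k$, then $\mathrm{opt}(\mathcal N')\le 2k+7$;
- (ii) otherwise, $\mathrm{opt}(\mathcal N')=n_0/2$.

The proof is given in Section 3.3. For a function $\varphi$, let $\mathrm{Gap}(\varphi)$ be the following problem. We are given $\mathcal N\in\mathcal C$ with $\mathrm{opt}(\mathcal N)\le\varphi(n_0)$ or $\mathrm{opt}(\mathcal N)=n_0/2$, and must decide whether $\mathrm{opt}(\mathcal N)<n_0/2$.

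**Corollary 3.1.**

- (i) $\mathrm{Gap}(n_0^\varepsilon)$ is NP-hard for every fixed $\varepsilon\in(0,1)$.
- (ii) Let $\varphi$ be computable, nondecreasing and unbounded. Unless FPT = W[1], $\mathrm{Gap}(\varphi)$ has no polynomial-time algorithm.
- (iii) Under ETH, there is $\eta>0$ such that, for every sufficiently large constant $\kappa$, $\mathrm{Gap}(\kappa)$ has no $O(n^{\eta\kappa})$-time algorithm.

*Proof.* The clique problem is NP-hard, and it is W[1]-hard with parameter $k$ ([6]). Add isolated vertices to $K$ until $\varphi(n_0)\ge2k+7$. The number added is polynomial in $k$ in case (i), and is bounded by a computable function of $k$ in case (ii). Since $2k+7<n_0/2$, Theorem 3.1 gives both claims.

For (iii) we use a standard reduction ([6]). Under ETH, there is $\gamma>0$ such that 3-colorability of $D$-vertex graphs cannot be decided in $O(2^{\gamma D})$ time ([14]). Let $k:=\lfloor(\kappa-7)/2\rfloor$, so that $\kappa\le3k$ for large $\kappa$. Split the $D$ vertices evenly into $k$ blocks. The vertices of $K$ are the proper 3-colorings of single blocks, and compatible colorings of different blocks are adjacent. Then $K$ has a $k$-clique exactly when the graph is 3-colorable, and $n=O(3^{D/k})$. The assumed algorithm would decide 3-colorability in $(3^{3\eta D}+3^{2D/k})D^{O(1)}$ time. This is impossible for small $\eta$ and large $\kappa$. $\square$

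**Corollary 3.2.** Assume ETH. For every polynomial-time algorithm that outputs a complete order, there are a constant $\kappa$ and infinitely many $\mathcal N\in\mathcal C$ with $\mathrm{opt}(\mathcal N)\le\kappa$ on which its order has length at least $n_0/2$.

*Proof.* Suppose that it runs in $O(n^d)$ time on $\mathcal C$, and take $\kappa$ large with $\eta\kappa\ge d$. If there were only finitely many such networks, the length of its output would decide $\mathrm{Gap}(\kappa)$ on all large inputs. $\square$

These statements are sharp. Theorem 2.1(i) always attains $n_0/2$, and exhaustive search finds a complete order of length at most $\kappa$, if one exists, in $O(n_0^\kappa S(m,n))$ time. Together they approximate $\mathrm{opt}$ within the ratio $\varepsilon n_0$ for any fixed $\varepsilon>0$ and large $n_0$. Under ETH, Corollary 3.2 excludes every ratio $o(n_0)$.

### 3.2. Preliminaries

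Define *groups* $X_i:=\{i\}\times V(K)$ for $i=1,\dots,2k$. Let $L$ be the union of the first $k$ groups, $R$ the union of the others, and $X:=L\cup R$. Elements $(i,u)\in L$ and $(k+j,v)\in R$ *conflict* if either $i=j$ and $u\ne v$, or $i\ne j$ and $\{u,v\}\notin E(K)$. There are no other conflicts. A *selection* contains exactly one element of each group. A conflict-free selection lists the vertices of a $k$-clique twice, so one exists if and only if $K$ has a $k$-clique.

**Definition 3.1.** For each $z\in X\cup\{a,b,c,f,g\}$, the network $\mathcal N$ has two vertices $t_z,h_z$ and an edge $(t_z,h_z)$ of length $-5$, called the *switch* $z$. It has one further vertex $\mu$. Its remaining edges are listed by their heads in Table 1. The network $\mathcal N'$ is obtained by adding, for each $v\in\{t_f,h_f,t_g,h_g\}$, a new vertex $v'$ and a *pendant edge* $(v,v')$ of length $-5$.

Table 1: The nonnegative edges

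| Head | Tails, with lengths in parentheses |
|---|---|
| $t_b$ | $h_c$ (2) |
| $t_x$, $x\in X_i$ | $\mu$ (0); $h_a$ (4) if $i=1$; $h_{x'}$ (4) for each $x'\in L$ conflicting with $x$; $h_{x'}$ (5) for each $x'\in X_{i-1}$ not conflicting with $x$, if $i>1$ |
| $h_x$, $x\in L$ | $h_b$ (2) |
| $h_x$, $x\in R$ | $h_b$ (1) |
| $t_f$ | $h_a$ (0); $h_b$ (3) |
| $h_f$ | $h_c$ (0); $h_x$ (1) for each $x\in R$ |
| $t_g$ | $h_c$ (0); $h_f$ (5); $h_x$ (5) for each $x\in X_{2k}$ |
| $h_g$ | $h_a$ (0); $h_b$ (0) |
| $\mu$ | $h_f$ (7); $h_g$ (7) |

The idea is that $b$ and $c$ together deepen the heads of all switches in $X$ enough to free them. The switches $f$ and $g$ act as fuses. Once either is settled, the tails are deepened too, through $\mu$, and no switch in $X$ is freed. The only way to spare both fuses is to settle a conflict-free set meeting every group, and then $a$, before touching $b$ or $c$.

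The negative graph of $\mathcal N$ is a matching. That of $\mathcal N'$ consists of single edges and two undirected paths with three edges each. No edge leaves a new vertex of $\mathcal N'$, so pendant edges do not affect the depths of the old vertices. We therefore record only the switches in $F$, $F_r$ and $Z_r$, and treat both networks at once. In either network, a pivot is incident to at most one switch.

**Lemma 3.1.** Let $Y\subseteq X$ be conflict-free. Each column of Table 2 is an $F$-bound in $\mathcal N$ for the set $F$ shown in that column. For $q_2$ we assume that $Y\cap X_j=\emptyset$ for some fixed $j$. The entry $*$ is then $(1,6)$ in the groups before $X_j$ and $(0,5)$ in the groups after it. In the last three columns, take $Y=\emptyset$.

Table 2: The pairs $(q(t_z),q(h_z))$ and the value $q(\mu)$

| | $q_1$ | $q_2$ | $q_3$ | $q_4$ | $q_5$ | $q_6$ |
|---|---|---|---|---|---|---|
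| $F$ | $Y\cup\{b\}$ | $Y\cup\{a\}$ | $Y\cup\{a,b\}$ | $X\cup\{a,b,c\}$ | $X\cup\{b,g\}$ | all switches |
| $a$ | (0,0) | (0,5) | (0,5) | (0,5) | (0,0) | (0,5) |
| $b$ | (0,5) | (0,0) | (0,5) | (3,8) | (0,5) | (3,8) |
| $c$ | (0,0) | (0,0) | (0,0) | (0,5) | (0,0) | (0,5) |
| $Y$ | (0,5) | $*$ | (1,6) | – | – | – |
| $L\setminus Y$ | (0,3) | (1,1) | (1,3) | (1,6) | (0,5) | (3,8) |
| $R\setminus Y$ | (1,4) | (2,2) | (2,4) | (2,7) | (1,6) | (4,9) |
| $f$ | (2,4) | (5,5) | (5,5) | (5,6) | (2,5) | (5,10) |
| $g$ | (0,5) | (0,5) | (1,5) | (5,8) | (1,6) | (5,10) |
| $\mu$ | 0 | 0 | 0 | 1 | 0 | 3 |

*Proof.* In each column, $q(h_z)-q(t_z)$ equals $5$ for $z\in F$ and is nonnegative otherwise. The inequalities for the edges of Table 1 follow by substitution, together with two observations.

First, a conflict edge entering $t_x$ with $x\in Y$ starts at the head of a switch in $L\setminus Y$. In the first three columns that head has value at most $3$, which is less than the length $4$.

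Second, $q_2(h_x)\le5$ for all $x\in X_j\cup\dots\cup X_{2k}$. Hence the edges of length $5$ leaving these heads, including those to $t_g$, permit the value $0$ at their other ends. $\square$

The bound $q_6$ shows that $\mathcal N$, and hence $\mathcal N'$, is conservative. Write $[z]:=1$ if $z\in F$, and $[z]:=0$ otherwise. Proposition 2.1(ii) gives
$$p_F(h_a)=5[a],\quad p_F(h_c)=5[c],\quad p_F(h_b)=5[b]+3[c],\quad p_F(t_f)=\max\{5[a],\,p_F(h_b)-3\}.\tag{1}$$
Each of $a$, $b$, $c$ and the pendant edges is the only edge entering its head. By Lemma 2.2(i), none of them is ever freed.

**Lemma 3.2.** If $Y$ is a conflict-free selection, then pivoting on the tails of the switches of $Y$, and then on $t_a,t_b,t_c$, settles all of $X\cup\{a,b,c\}$.

*Proof.* We first show inductively that nothing is freed before the last pivot. During the first $2k$ steps, $F$ is a conflict-free subset of $X$. Apply $q_1$ with this subset in place of $Y$, together with Proposition 2.1(iii). The heads of $f$ and of the switches in $X\setminus F$ have depth at most $4$, so these switches are not freed. Nor is $g$, by Lemma 2.2(i) and $p_F(h_a)=p_F(h_b)=0$.

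In the next two steps, $F$ is $Y\cup\{a\}$ or $Y\cup\{a,b\}$, and $p_F\le q_3$. The heads of the switches in $X\setminus Y$ again have depth at most $4$, and $h_f,h_g$ have depth at most $5$. By (1), $p_F(t_f)=5$. The path from $t_a$ through the switches of $Y$, in the order of the groups, to $t_g$ has length $-5+4+2k(-5+5)=-1$. Thus $p_F(t_g)\ge1$, and again nothing is freed.

At the last step, therefore, $F=Y\cup\{a,b,c\}$ and $p_F\le q_4$. Since $p_F(h_b)=8$, we have $p_F(h_x)\ge6$ and $p_F(t_x)\le1$ for $x\in L$. Likewise $p_F(h_x)\ge7$ and $p_F(t_x)\le2$ for $x\in R$. Hence $X\subseteq\mathrm{cl}(F)$. $\square$

**Lemma 3.3.** If there is no conflict-free selection, then no complete order frees a switch in $X$.

*Proof.* Let $r_0$ be the first step at which $F_{r_0}$ meets $\{a,b,c\}$. These switches are never freed, so $F_{r_0}$ contains exactly one of them, say $z$, and the pivot is an end of $z$.

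We claim that $Z_{r_0}$ contains $f$ or $g$. We may assume that $Y:=Z_{r_0-1}$ contains neither. Then $Y\subseteq X$ and $F:=F_{r_0}=Y\cup\{z\}$.

Suppose that $x\in L$ and $x'\in R$ are conflicting members of $Y$. The path $t_x,h_x,t_{x'},h_{x'},h_f$ gives $p_Y(h_f)\ge5$, while $p_Y(t_f)=0$ by (1). This puts $f$ in $\mathrm{cl}(Y)=Y$, a contradiction. So $Y$ is conflict-free, and by assumption it misses some group. There are three cases.

*Case 1* ($z=a$). The bound $q_2$ gives $p_F(t_g)=0$, while $p_F(h_g)\ge p_F(h_a)=5$. Thus $g$ is freed.

*Case 2* ($z=b$). The bound $q_1$ gives $p_F(t_g)=0$, while $p_F(h_g)\ge p_F(h_b)=5$. Thus $g$ is freed.

*Case 3* ($z=c$). By (1), $p_F(t_f)=0$, while $p_F(h_f)\ge p_F(h_c)=5$. Thus $f$ is freed.

This proves the claim. Now suppose that $x\in X$ is freed at step $r$, and write $p:=p_{F_r}$. By Lemma 2.2(i),
$$p(h_b)-1\ge p(t_x)+5.\tag{2}$$
By (1), this requires $b,c\in F_r$. Hence $r>r_0$, and $F_r$ contains $f$ or $g$. From $b,c\in F_r$ we also get $p(t_f)\ge5$ and $p(t_g)\ge5$. One of $h_f,h_g$ therefore has depth at least $10$, so $p(t_x)\ge p(\mu)\ge3$. As $p(h_b)=8$, this contradicts (2). $\square$

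### 3.3. Proof of Theorem 3.1

The network $\mathcal N'$ has $2k|V(K)|+5$ switches and four pendant edges. It has the stated size and belongs to $\mathcal C$.

If $K$ has a $k$-clique, take the $2k+3$ pivots of Lemma 3.2, followed by $t_f,h_f,t_g,h_g$. This order is complete, which proves (i).

Otherwise, consider the switches in $X\cup\{a,b,c\}$ together with the four pendant edges. They form a perfect matching of the negative graph. By Lemma 3.3 and the remark following (1), no complete order frees any of them. Lemma 2.2(ii) gives $\mathrm{opt}(\mathcal N')\ge n_0/2$, and Theorem 2.1(i) gives equality. $\square$

## 4. Instances Whose Negative Edges Form a Matching

### 4.1. Saving exactly one iteration

The two paths with three edges in $\mathcal N'$ cannot simply be dispensed with. For matchings, the boundary of tractability moves by one.

**Theorem 4.1.** Consider conservative networks whose negative graph is a matching.

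- (i) A complete order of length less than $n_0/2$ can be found in polynomial time whenever one exists.
- (ii) For fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{opt}\le n_0^\varepsilon$ from $\mathrm{opt}\ge n_0/2-1$.

Call $F\subseteq\Upsilon$ a *witness* for $e$ if $e\in\mathrm{cl}(F)\setminus F$. For (i) we use the following routine.

**FindWitness**$(\mathcal N,e)$

**Input:** conservative network $\mathcal N$ and negative edge $e=(u,v)$.

**Output:** a witness for $e$, or **null**.

(S1) Let $F\leftarrow\Upsilon\setminus\{e\}$.

(S2) While the head $z$ of some edge of $F$ satisfies $d_F(z,v)>d_\emptyset(z,u)-|l(e)|$, delete that edge from $F$. (The inequality is false when $d_\emptyset(z,u)=\infty$.)

(S3) If $e\in\mathrm{cl}(F)$, return $F$. Otherwise return **null**.

**Lemma 4.1.** **FindWitness** returns a witness whenever one exists.

*Proof.* Let $W$ be an inclusion-minimal witness, and let $P$ be a path ending at $v$ with $l_W(P)=-p_W(v)$. Replacing $W$ by $W\cap E(P)$ preserves the depth of $v$ and does not increase that of $u$. Hence $W\subseteq E(P)$. The head $z$ of any edge of $W$ lies on $P$, so
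$$d_W(z,v)=p_W(z)-p_W(v)\le p_W(z)-p_W(u)-|l(e)|\le d_\emptyset(z,u)-|l(e)|.$$
As long as $F\supseteq W$, we have $d_F\le d_W$. Thus (S2) never deletes an edge of $W$.

Consider the final $F$. If $p_F(u)=0$, then $p_F(v)\ge p_W(v)\ge|l(e)|$, and $F$ is a witness. Otherwise take a path attaining $p_F(u)$, and let $z$ be the head of its last edge in $F$. Then $p_F(u)\le p_F(z)-d_\emptyset(z,u)$. Since (S2) has stopped,
$$p_F(v)\ge p_F(z)-d_F(z,v)\ge p_F(z)-d_\emptyset(z,u)+|l(e)|\ge p_F(u)+|l(e)|.\qquad\square$$

**Lemma 4.2.** In the network $\mathcal N$ of Definition 3.1, no order frees both $f$ and $g$.

*Proof.* Suppose that $g$ is freed at step $r$, and let $p:=p_{F_r}$. Lemma 2.2(i) gives $\max\{p(h_a),p(h_b)\}\ge p(t_g)+5$, so $F_r$ contains $a$ or $b$. It does not contain $c$, since then $p(t_g)\ge5$ while the maximum is at most $8$. Thus the maximum is $5$ and $p(t_g)=0$. The edge $(h_f,t_g)$ now gives $p(h_f)\le5$, while $p(t_f)\ge2$ by (1). Hence $f\notin Z_r$.

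Consider a later step $r'$ with $f\notin F:=F_{r'}$. If $F$ contains $a$, or both $b$ and $c$, then $p_F(t_f)=5$. By $q_6$, the edges other than $f$ entering $h_f$ supply depth at most $8$, so $f$ is not freed. Otherwise $b\in F\subseteq X\cup\{b,g\}$. Then $p_F(t_f)=2$, and $p_F(h_f)\le5$ by $q_5$. Again $f$ is not freed. $\square$

*Proof of Theorem 4.1.* (i) If $\mathrm{opt}<n_0/2$, then some order frees an edge, so some edge has a witness. Find a witness $F$ by running **FindWitness** for every negative edge. Pivot on the edges of $F$ and then on the remaining ones, skipping settled edges. Either an edge is freed before step $|F|$, or $F_{|F|}=F$ and an edge is freed at that step. In both cases fewer than $n_0/2$ pivots are used.

(ii) Use $\mathcal N$ in place of $\mathcal N'$. If $K$ has a $k$-clique, Lemma 3.2 gives $\mathrm{opt}(\mathcal N)\le2k+5$. Otherwise, Lemmas 3.3 and 4.2 show that a complete order frees at most one switch, so $\mathrm{opt}(\mathcal N)\ge n_0/2-1$. Pad $K$ as in Corollary 3.1. $\square$

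### 4.2. A wider family of algorithms

Section 3 uses two features of [17]. Unsettled edges are given length $0$, and an edge regains its true length as soon as its reduced length is nonnegative. We now drop both.

A *relaxed order* fixes interim lengths $\lambda:\Upsilon\to[0,\infty]$ and uses $l_F(e):=\lambda(e)$ for $e\in\Upsilon\setminus F$. At each step it may choose any $Z_r$ with $F_r\subseteq Z_r\subseteq\mathrm{cl}(F_r)$. The choice $\lambda=\infty$ corresponds to inserting the negative edges into the nonnegative part one by one, in the manner of incremental solvers for difference constraints ([18]). Proposition 2.1 and Lemma 2.2 hold with the same proofs. Let $\mathrm{opt}^\circ$ be the least length of a complete relaxed order, so that $\mathrm{opt}^\circ\le\mathrm{opt}$.

**Theorem 4.2.** Fix $\varepsilon\in(0,1/16)$, and consider acyclic networks whose negative graph is a matching.

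- (i) It is NP-hard to distinguish $\mathrm{opt}\le n_0^\varepsilon$ from $\mathrm{opt}^\circ\ge(1/16-\varepsilon)n_0$.
- (ii) Under SETH, for every fixed $k\ge2$, no $O(m^{k-\varepsilon})$-time algorithm distinguishes $\mathrm{opt}\le k+1$ from $\mathrm{opt}^\circ\ge n_0^{1-\varepsilon}$.

*Proof.* Take a CNF formula with $J$ clauses, a partition of its variables into $k$ blocks, and an integer $M\ge1$. Let $X_i$ now be the set of assignments to block $i$, and let $X$ be the disjoint union of these sets. Create the following disjoint negative edges $(t_z,h_z)$:

- an edge of length $-i$ for each $x\in X_i$;
- an edge $c$ of length $-(k+1)$;
- $M$ *copies* of length $-1$ for each clause.

For each clause $j$, add vertices $A_j$ and $B_j$. All other edges have length $0$. Join $h_c$ to every $h_x$ with $x\in X$. Join $h_x$ to $A_j$ if $x$ makes a literal of clause $j$ true, and to $B_j$ otherwise. Join $A_j$ to the heads of the copies for clause $j$, and $B_j$ to their tails.

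The network is acyclic, and $n_0=2(|X|+1+MJ)$. For every $\lambda$, an unsettled copy for clause $j$ lies in $\mathrm{cl}(F)$ if and only if $p_F(A_j)>p_F(B_j)$. An edge of $X\setminus F$ lies in $\mathrm{cl}(F)$ if and only if $c\in F$.

Suppose that $(x_1,\dots,x_k)$ satisfies the formula. Pivot on $x_1,\dots,x_k,c$. At step $i\le k$, each clause $j$ satisfied by $x_i$ has $p_F(A_j)=i>p_F(B_j)$, so its copies are settled. The last step settles $X$. This order is complete for every $\lambda$, and in particular $\mathrm{opt}\le k+1$.

Conversely, take a complete relaxed order. Let $x_i$ be the first edge of $X_i$ that is pivoted on before $c$, or an arbitrary one if there is none. Let clause $j$ be false under $(x_1,\dots,x_k)$, and consider $F=F_r$ at any step.

- If $c\in F$, then $p_F(B_j)=k+1\ge p_F(A_j)$.
- If $c\notin F$ and $F\cap X=\emptyset$, both depths are $0$.
- Otherwise let $i$ be the largest index with $F\cap X_i\ne\emptyset$. No edge of $X$ has been freed, so $x_i\in F$ and $p_F(B_j)\ge i\ge p_F(A_j)$.

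Thus no copy for clause $j$ is ever freed. If every assignment falsifies at least $U$ clauses, it follows that $\mathrm{opt}^\circ\ge UM$.

For (i), J. Håstad [13] proved that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least $(1/8-\varepsilon)J$ clauses. Use blocks of one variable, so that $|X|=2k$. A sufficiently large polynomial $M$ gives $k+1\le n_0^\varepsilon$ and $(1/8-\varepsilon)JM\ge(1/16-\varepsilon)n_0$.

For (ii), we split the variables as in [16]. Take a formula of any fixed width with $D$ variables, divide them evenly into $k$ blocks, and set $M:=2^{\lceil D/k\rceil}$. Both $m$ and $n_0$ are at most $2^{D/k}D^{O(1)}$, so $M\ge n_0^{1-\varepsilon}$ for large $D$. The assumed algorithm would decide satisfiability in $2^{(1-\varepsilon/k)D}D^{O(1)}$ time for every width, contrary to SETH. $\square$

On these networks, exhaustive search decides whether $\mathrm{opt}\le k+1$ in $m^{k+2+o(1)}$ time. Under SETH, its exponent is therefore optimal up to an additive $2$.

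## 5. Conclusion

The best pivot order in the algorithms of [17] needs $\nu(H)$ iterations in the worst case. Much shorter orders exist on some networks, but unless P = NP no polynomial-time rule can always exploit them. For forests, the guarantee $n_0/2$ cannot then be lowered by a single iteration, even when $n_0^\varepsilon$ iterations are known to suffice. For matchings, under the same assumption and promise, it can be lowered by exactly one.

These bounds do not cover algorithms that treat several pivots in one Dijkstra run, or that also update potentials along reversed edges. For relaxed orders, it remains open whether the constant $1/16$ in Theorem 4.2 can be raised to $1/2$.
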